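# Bi-Level Model Selection for Offline Reinforcement Learning under Single-Policy Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider model selection in offline reinforcement learning (RL) when the data cover only one good policy. Known oracle inequalities for general value classes need coverage of all policies, while pessimistic algorithms need the right class in advance. We determine what can be achieved with neither. Our estimator is a bi-level program over libraries of policies, importance weights and value functions. It needs realizability but no Bellman completeness.

Let $C$ be the single-policy concentrability coefficient, $L$ the complexity of the correct value class, and $m$ the complexity of the comparator and its weight. None of them is known to the learner. For a fixed discount factor and any convex penalty $\mathbb D$ with conjugate $\mathbb D_*$, the regret is of order

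$$\sqrt{Cm/n}+\{\mathbb D(C)+\mathbb D_*(L)\}/n .$$

Knowing the class would replace the numerator of the second term by $CL$. We show that this Fenchel–Young gap is unavoidable: every learner is dominated, up to a constant and simultaneously over all $C$ and $m\le L$, by our estimator with some $\mathbb D$. The characterization extends to $L_p$ coverage for all $p\ge2$. Without a weight library, model selection is impossible even between two nested classes of constant size, one of which is Bellman complete.

## 1 Introduction

Offline RL learns a policy from logged transitions. Since the policy cannot be tried before deployment, the same data must also decide which function class to use. A small class may miss the true value function, and a large one may overfit. Cross-validation does not resolve this as it does in supervised learning, because the value of a policy is not an observed loss.

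A second difficulty is limited coverage. Pessimistic algorithms compete with any policy that the data cover [4–7], but their guarantees assume that a suitable value class has been supplied. Work on model selection makes the opposite compromise. The algorithm ModBE of Lee et al. [3] adapts to the smallest Bellman-complete class in a nested sequence, provided that *every* policy is covered. The selection method of Xie and Jiang [9] needs a still stronger coverage condition.

Lee et al. [3] set single-policy coverage aside, citing a hardness theorem for linear contextual bandits [2]. That theorem excludes one oracle inequality, in which coverage is measured separately in the features of each class. It does not determine what is possible under the usual density-ratio coefficient. To our knowledge the following question has remained open.

> Under single-policy concentrability, which regret guarantees are attainable when the correct value class is unknown?

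We approach it through the construction of Zhou [1]. There, a policy is scored by a lower confidence bound built from weighted average Bellman errors. The bound is valid for every weight, and distribution shift is priced by a convex *detection function* through Fenchel duality. That work fixes one value class. We find that convex conjugacy is exactly what describes the cost of not knowing the class.

**Our contribution.** First, we prove an oracle inequality under single-policy coverage that adapts to the complexity of the policy, weight and value classes, to their approximation errors, and to the coverage coefficient (Theorem 4.1). Under bounded density ratios, the value class affects only an $O(1/n)$ term, so selection is free to leading order. Second, we prove matching lower bounds and show that varying the detection function traces the entire frontier of attainable guarantees (Theorems 5.1 and 5.2). In particular, under bounded density ratios the customary rate $\sqrt{CL/n}$ is attainable simultaneously for $C,L\lesssim n^{1/3}$, and this threshold cannot be raised. Third, we show that the guarantee of ModBE has no single-policy counterpart based on value classes alone (Theorem 5.3). Further related work and the sources of our techniques are discussed in Appendix F.

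## 2 Preliminaries and Notations

**Markov decision process.** The MDP has countable state and action spaces, discount factor $\gamma\in(0,1)$, initial state $s^0$ and random rewards in $[0,1]$. Values are normalized so that every action-value function $q^\pi$ lies in $[0,1]$, which rescaling the rewards always achieves. We write $q(s,\pi)=\sum_a\pi(a|s)q(s,a)$ and $J(\pi)=q^\pi(s^0,\pi)$, and set

$$H=(1-\gamma)^{-1},\qquad \kappa=\sqrt{1-\gamma}.$$

The normalized discounted visitation $d_\pi$ satisfies, for every bounded $h$,

$$\mathbb E_{d_\pi}[h(s,a)]=\kappa^2h(s^0,\pi)+\gamma\,\mathbb E_{d_\pi}[h(s',\pi)].\tag{1}$$

The data are $n$ i.i.d. transitions $(s_i,a_i,r_i,s_i')$ with $(s_i,a_i)$ drawn from an unknown distribution $\mu$. We use $\mathbb P_n$ for the sample mean, $\|\cdot\|_n$ for the empirical $L_2$ norm and $\|\cdot\|_p$ for the $L_p(\mu)$ norm. The supremum over all state-action pairs is $\|\cdot\|_{\sup}$. The symbol $\lesssim$ hides universal constants.

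**Function libraries.** The learner receives countable sets $\Pi$ of policies, $\Omega$ of nonnegative weight functions and $\mathcal Q$ of $[0,1]$-valued functions, called critics. Each set carries code lengths $\ell(\cdot)$ with $\sum e^{-\ell(\cdot)}\le1$.

This includes the usual formulation. Given finite classes $\mathcal Q_1,\mathcal Q_2,\dots$, nested or not, take their union and put

$$L_k=\log|\mathcal Q_k|+2\log(k+1),\qquad \ell(q)=\min\{L_k:q\in\mathcal Q_k\}.$$

Infinite value classes can be entered through their sup-norm covers.

**Coverage.** Fix $p\in[2,\infty]$ and let $\alpha=1-1/p\in[1/2,1]$. For a weight $\tau$ define

$$C_p(\tau)=\|\tau\|_p^{1/\alpha},\qquad \eta(\pi,\tau)=\sum_{s,a}|d_\pi(s,a)-\tau(s,a)\mu(s,a)| .$$

When $d_\pi\ll\mu$, let $w_\pi=d_\pi/\mu$. Then $C_\infty(w_\pi)$ is the standard single-policy concentrability coefficient, and $C_2(w_\pi)$ is the square of the $L_2$ coefficient in [1, 7]. Jensen's inequality under $d_\pi$ gives $\|w_\pi\|_2^2\le C_p(w_\pi)$.

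## 3 Bi-Level Model Selection Algorithm

We build the estimator in three steps.

**Step 1: weighted evaluation and the detection function.** Let $\Delta_q^\pi=r+\gamma q(s',\pi)-q(s,a)$. The identity

$$\kappa^2q(s^0,\pi)+\mathbb E_\mu[\tau\Delta_q^\pi]=\kappa^2J(\pi)\tag{2}$$

holds for every $\tau$ if $q=q^\pi$. By (1), it also holds for every $q$ if $\tau=w_\pi$. Minimizing the left side over critics therefore gives a lower bound that is valid for every weight and tight at the correct one [1, 10].

On a sample, minimizing over the whole library overfits, so complex critics must be charged. The appropriate charge depends on the product of their complexity and the unknown coverage coefficient. We separate the two factors by conjugacy.

**Definition 3.1.** A *detection function* is a convex nondecreasing map $\mathbb D:[0,\infty)\to[0,\infty]$ with $\mathbb D(0)=0$. Its conjugate is $\mathbb D_*(L)=\sup_{C\ge0}\{CL-\mathbb D(C)\}$.

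The conjugate is nonnegative and nondecreasing, and $CL\le\mathbb D(C)+\mathbb D_*(L)$. In [1] the detection function acts on individual density ratios. Here it acts on the coverage coefficient, and strong convexity is not needed.

**Step 2: uncertainty quantification.** Fix $\delta\in(0,1)$. For a pair $(\pi,\tau)$ put

$$z=z(\pi,\tau)=\ell(\pi)+\ell(\tau)+\log(5/\delta).$$

Let $\tau^\circ$ be the vector $(\tau(s_i,a_i))_{i\le n}$ with its $\min\{\lceil z\rceil,n\}$ largest entries set to zero, breaking ties by index. This trimming removes any need for a uniform bound on $\Omega$.

We next let a reference critic $f$ tilt the weight, at a quadratic cost:

$$F_n(\pi,\tau,f,q)=\kappa^2q(s^0,\pi)+\mathbb P_n\Big[\tau^\circ\Big\{\big(1+\kappa(f-q)\big)\Delta_q^\pi-\frac{\kappa^3}{4}(f-q)^2\Big\}\Big].$$

When $f$ and $\tau$ are correct, the tilt creates a positive drift that offsets the variance contributed by an incorrect $q$. The remaining fluctuation is measured by

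$$\Gamma_\nu(\tau;t)=\inf_{\theta>0}\Big\{\frac t\theta+\mathbb E_\nu[\tau(\theta\tau-\kappa)_+]\Big\}.$$

The observable uncertainty deviation is

$$\sigma_n(\pi,\tau,f)=\|\tau^\circ\|_n\sqrt{2z/n}+2\,\Gamma_{\mathbb P_n}\Big(\tau^\circ;\frac{z+\ell(f)}n\Big).$$

**Theorem 3.1 (Simultaneous confidence bounds).** With probability at least $1-\delta$, the following hold for all $\pi\in\Pi$, $\tau\in\Omega$ and $f,q\in\mathcal Q$.

(a) $\mathbb P_n\varphi(\tau^\circ)\le8\,\mathbb E_\mu\varphi(\tau)$ for every continuous nondecreasing $\varphi$ with $\varphi(0)=0$.

(b) $F_n(\pi,\tau,f,q^\pi)-\sigma_n(\pi,\tau,f)\le\kappa^2J(\pi)$.

(c) If $\eta(\pi,\tau)<1$ and $\|\tau\|_2<\infty$, then

$$F_n(\pi,\tau,q^\pi,q)\ge\kappa^2J(\pi)-4\|\tau\|_2\sqrt{z/n}-8\eta(\pi,\tau)-80\,\Gamma_\mu\Big(\tau;\frac{z+\ell(q)}n\Big).$$

The theorem does not require $q^\pi\in\mathcal Q$.

**Step 3: from evaluation to selection.** Charge each critic

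$$b(q)=160\,H^{\alpha-1/2}\big\{\mathbb D_*(\ell(q))/n\big\}^{\alpha},$$

and solve

$$
\begin{aligned}
&\text{(Upper Level)}&&\sup_{\pi\in\Pi,\ \tau\in\Omega,\ f\in\mathcal Q:\ \mathbb P_n\tau^\circ\le16}\ \ \underline F_n(\pi,\tau,f)-\sigma_n(\pi,\tau,f),\\
&\text{(Lower Level)}&&\underline F_n(\pi,\tau,f)=\inf_{q\in\mathcal Q}\ \{F_n(\pi,\tau,f,q)+b(q)\}.
\end{aligned}\tag{3}
$$

The output $\widehat\pi$ is the policy of any triple within $1/n$ of the supremum. If there is no such triple, it is arbitrary. Besides the data and libraries, the inputs are $\gamma$, $\delta$, $p$ and $\mathbb D$.

## 4 Information-Theoretic Results

The main bound keeps both approximation errors explicit, so it needs no assumption beyond Section 2.

**Theorem 4.1 (Oracle inequality).** With probability at least $1-\delta$, for all $\pi\in\Pi$ and $\tau\in\Omega$ with $C_p(\tau)<\infty$,

$$
\begin{aligned}
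J(\pi)-J(\widehat\pi)\lesssim H\Bigg(&\underbrace{\|\tau\|_2\sqrt{\frac{z(\pi,\tau)}n}+\eta(\pi,\tau)}_{\epsilon_{\rm comp}}+\underbrace{H^{\alpha-\frac12}\Big\{\frac{\mathbb D(C_p(\tau))}n\Big\}^\alpha}_{\epsilon_{\rm cov}}\\
&+\underbrace{\sup_{\pi'\in\Pi}\inf_{q\in\mathcal Q}\Big[H^{\alpha-\frac12}\Big\{\frac{\mathbb D_*(\ell(q))}n\Big\}^\alpha+\|q-q^{\pi'}\|_{\sup}\Big]}_{\epsilon_{\rm val}}\Bigg).
\end{aligned}
$$

**Comparator error.** The term $\epsilon_{\rm comp}$ involves only the comparator and one weight. Other policies may be uncovered, and other weights may be incorrect or unbounded.

**Coverage and value errors.** The term $\epsilon_{\rm val}$ balances complexity against approximation error and contains no coverage coefficient. The term $\epsilon_{\rm cov}$ contains no complexity. A flatter detection function lowers $\epsilon_{\rm cov}$ and raises $\epsilon_{\rm val}$.

The next two results follow by substitution. In both, $w_\pi\in\Omega$, $C_p=C_p(w_\pi)$ and $z=z(\pi,w_\pi)$.

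**Corollary 4.1 (A sequence of value classes).** Let $\varepsilon_k=\sup_{\pi'\in\Pi}\min_{q\in\mathcal Q_k}\|q-q^{\pi'}\|_{\sup}$. Take $\mathbb D(C)=C^2/2$, so that $\mathbb D_*(L)=L^2/2$. With probability at least $1-\delta$, the estimator with $p=\infty$ satisfies

$$J(\pi)-J(\widehat\pi)\lesssim H\sqrt{\frac{C_2z}n}+\inf_k\Big\{H^{3/2}\frac{C_\infty^2+L_k^2}n+H\varepsilon_k\Big\}.$$

For the estimator with $p=2$, the expression in braces becomes $H(C_2+L_k)/\sqrt n+H\varepsilon_k$.

Compared with ModBE [3], this removes all-policy coverage, Bellman completeness and nestedness. In exchange, the weight library must contain the comparator's density ratio, and the selected class must approximate the value functions of the policies in $\Pi$.

**Corollary 4.2 (A known class).** Suppose $\mathcal Q$ is finite and contains $q^{\pi'}$ for all $\pi'\in\Pi$. Take $\ell(q)=\log|\mathcal Q|$ and $\mathbb D(C)=C\log|\mathcal Q|$, so that $b\equiv0$. With probability at least $1-\delta$,

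$$J(\pi)-J(\widehat\pi)\lesssim H\sqrt{C_2z/n}+H^{\alpha+1/2}\big(C_p\log|\mathcal Q|/n\big)^\alpha .$$

The closest result is that of Zhu, Rashidinejad and Jiao [7]. Its leading term is $H\sup_{\tau\in\Omega}\|\tau\|_2\sqrt{\log(|\mathcal Q||\Pi||\Omega|/\delta)/n}$. Corollary 4.2 replaces the supremum by the comparator's own norm. For $p>2$ it also moves $\log|\mathcal Q|$ out of the leading term.

## 5 The Frontier of Attainable Guarantees

We now show that the choice of $\mathbb D$ is the only freedom a learner has. A *problem* consists of an MDP, a data distribution and libraries. A *learner* maps the libraries and data to a policy. It may be randomized, may output a policy outside $\Pi$, and may depend on $n$, $\gamma$ and $p$. Throughout this section $\gamma\ge1/2$.

**Definition 5.1 (Risk profile).** A problem belongs to $\mathfrak P(C,L,m)$ if:

- every $\pi\in\Pi$ has $q^\pi\in\mathcal Q$ with $\ell(q^\pi)\le L$;
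- some optimal policy $\pi^*$ lies in $\Pi$, with $w_{\pi^*}\in\Omega$, $C_p(w_{\pi^*})\le C$ and $\ell(\pi^*)+\ell(w_{\pi^*})\le m$.

The risk $R(C,L,m)$ of a learner is the infimum of all $x\ge0$ such that $\Pr\{J(\pi^*)-J(\widehat\pi)>x\}\le1/4$ on every problem in $\mathfrak P(C,L,m)$.

The risk is at most one and is nondecreasing in each argument. We consider $C\ge64$ and $4\le m\le L$.

**Theorem 5.1 (Lower bounds).** Every learner satisfies

$$R(C,m,m)\gtrsim\min\Big\{1,\ H^{1/(2\alpha)}\sqrt{Cm/n}\Big\},\tag{4}$$

$$\max\{R(C,4,4),\ R(64,L,4)\}\ge\frac1{128}\min\big\{1,\ H(CL/n)^\alpha\big\}.\tag{5}$$

Both hold even when $\mu$ is the visitation of a behavior policy.

Inequality (4) is a standard estimation bound. Inequality (5) is the obstacle to adaptation. One of its problem classes has simple values and poor coverage, and the other has complex values and good coverage. Every learner pays for the product $CL$ on at least one of them.

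Let $R_{\mathbb D}$ be the risk of (3) with $\delta=1/4$.

**Theorem 5.2 (Detection functions trace the frontier).** For every detection function,

$$R_{\mathbb D}(C,L,m)\lesssim\min\Big\{1,\ H\sqrt{\frac{Cm}n}+H^{\alpha+\frac12}\Big(\frac{\mathbb D(C)+\mathbb D_*(L)}n\Big)^\alpha\Big\}.\tag{6}$$

Conversely, for every learner there is one detection function such that, for all $C\ge64$ and $4\le m\le L$,

$$R(C,L,m)\gtrsim\min\Big\{1,\ H^{\frac1{2\alpha}}\sqrt{\frac{Cm}n}+H\Big(\frac{\mathbb D(C)+\mathbb D_*(L)}n\Big)^\alpha\Big\}.\tag{7}$$

For this detection function, $R_{\mathbb D}\lesssim H^{1-1/(2\alpha)}R$ at all such $(C,L,m)$ simultaneously.

For $p=2$ the two bounds agree up to a universal constant, including their dependence on the horizon. For every $p$ they agree within a factor of order $\sqrt H$.

**The price of adaptation.** A learner that knows $L$ attains the customary rate $\sqrt{CL/n}$ on $\mathfrak P(C,L,L)$, by (6) with $\mathbb D(C)=CL$. Define

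$$\mathrm{Price}(M)=\inf_{\text{learners}}\ \sup_{64\le C\le M,\ 4\le L\le M}\frac{R(C,L,L)}{\sqrt{CL/n}} .$$

**Corollary 5.1.** Suppose $\bar M=\min\{M,\sqrt n\}\ge64$. Up to constants depending only on $\gamma$,

$$\mathrm{Price}(M)\asymp1+\bar M^{\,2\alpha-1/2}\,n^{1/2-\alpha}.$$

Under $L_\infty$ coverage, the price is bounded exactly when $M=O(n^{1/3})$. Under $L_2$ coverage it is of order $\sqrt{\bar M}$, so more data do not remove it. Over the unrestricted range it is of order $n^{1/4}$ for every $p$.

### 5.1 Nested Bellman-Complete Classes without Weights

With all-policy coverage, nested value classes suffice as long as one of them is Bellman complete [3]. This fails under single-policy coverage. Call a class *complete* if it contains the optimal action-value function and every $q^\pi$ with $\pi\in\Pi$, and is closed under the corresponding Bellman operators.

**Theorem 5.3.** For every $n$ there are a class $\Pi$ of two policies, classes $\mathcal Q_1\subset\mathcal Q_2$ of sizes one and four, and a family of MDPs with behavior policies, with the following properties. In each member, $\mathcal Q_1$ or $\mathcal Q_2$ is complete, and an optimal policy $\pi^*\in\Pi$ has $d_{\pi^*}\le4\mu$. Yet every learner given $\Pi$, $\mathcal Q_1$, $\mathcal Q_2$ and $n$ transitions satisfies, on some member,

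$$\Pr\{J(\pi^*)-J(\widehat\pi)\ge\gamma^2/8\}\ge3/8 .$$

Given a class known to be complete, Bellman-consistent pessimism [4] has regret $O(n^{-1/2})$ under this coverage condition. The failure is therefore caused by selection, and some additional information, such as the weight library in Theorem 4.1, is necessary.

## 6 Conclusion

With realizable values and one realizable density ratio, model selection under single-policy coverage is possible. Its cost is the replacement of $CL$ by $\mathbb D(C)+\mathbb D_*(L)$, and no learner improves on this family of guarantees.

The results are statistical. We give no efficient solver for (3) and report no experiments. For $p>2$, a horizon gap of at most $\sqrt H$ remains. Our matching lower bound assumes $m\le L$. We also leave open which other structural assumptions can replace the weight library.

---

# Supplementary Material

The proofs use only the standard facts (T1)–(T3) of Appendix G.

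## A Proof of Theorem 3.1

### A.1 Proof of Lemma A.1

**Lemma A.1.** For fixed $(\pi,\tau)$, statement (a) holds with probability at least $1-e^{-z}$.

*Proof.* Let $k=\lceil z\rceil$ and $\tau_i=\tau(s_i,a_i)$. By the quantile transform, we may represent the $\tau_i$ using i.i.d. uniform variables $U_i$, so that $\tau_i>x$ exactly when $U_i<\mu(\tau>x)$. Their order statistics satisfy

$$\Pr\Big\{U_{(j)}\le\frac j{8n}\Big\}\le\binom nj\Big(\frac j{8n}\Big)^j\le(e/8)^j\le e^{-j}.$$

Hence, with probability at least $1-e^{-z}$, we have $U_{(j)}>j/(8n)$ for all $k<j\le n$.

On this event fix $x\ge0$ and let $j=\#\{i:\tau_i>x\}$. If $j\le k$, no entry of $\tau^\circ$ exceeds $x$. If $j>k$, then $j/(8n)<U_{(j)}<\mu(\tau>x)$. In both cases $\mathbb P_n(\tau^\circ>x)\le8\mu(\tau>x)$. Integrating against $d\varphi(x)$ proves the claim. ∎

### A.2 Proof of Lemma A.2

Fix $\pi$ and a critic $q$. Write

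$$g=q^\pi-q,\qquad \psi=g(s,a)-\gamma g(s',\pi),\qquad \Delta=\Delta^\pi_{q^\pi}.$$

Then $\Delta_q^\pi=\Delta+\psi$ and $\mathbb E[\Delta\mid s,a]=0$. Define

$$Y=(1+\kappa g)\psi+\kappa g\Delta-\kappa^3g^2/4,\qquad W=Y-\kappa Y^2/30,$$

where $g$ without arguments means $g(s,a)$. By construction,

$$F_n(\pi,\tau,q^\pi,q)=\kappa^2q(s^0,\pi)+\mathbb P_n[\tau^\circ\Delta]+\mathbb P_n[\tau^\circ Y].\tag{8}$$

**Lemma A.2.** We have $|Y|\le25/4$, $|W|\le8$ and $\mathbb E_{d_\pi}W\ge\kappa^2g(s^0,\pi)$.

*Proof.* Since $|g|\le1$, $|\psi|\le2$ and $|\Delta|\le2$,

$$|Y|\le2|\psi|+\tfrac94\kappa|g|\le\tfrac{25}4 .$$

This also gives $|W|\le8$. Put $Z=\psi^2/2+\kappa^2g^2/4$. Cauchy–Schwarz gives $Y^2\le(8+81/4)Z\le30Z$.

Take expectations under $d_\pi$. Equation (1) with $h=g$ gives $\mathbb E\psi=\kappa^2g(s^0,\pi)$. With $h=g^2$ and Jensen's inequality, it gives $\gamma\,\mathbb E[g(s',\pi)^2]\le\mathbb Eg^2$. The identity $2g\psi=\psi^2+g^2-\gamma^2g(s',\pi)^2$ then implies

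$$\mathbb E[g\psi]\ge\tfrac12\mathbb E\psi^2+\tfrac12\kappa^2\mathbb Eg^2 .$$

Therefore $\mathbb EY\ge\kappa^2g(s^0,\pi)+\kappa\,\mathbb EZ$, and the claim follows from $Y^2\le30Z$. ∎

### A.3 Proof of Theorem 3.1

For $t>0$ and nonzero $\tau\in L_2(\nu)$, the infimum defining $\Gamma_\nu(\tau;t)$ is attained. Indeed, the objective is continuous in $\theta$ and diverges as $\theta\to0$ and as $\theta\to\infty$.

Fix $(\pi,\tau)$. Conditionally on all $(s_i,a_i)$, the vector $\tau^\circ$ is fixed. The variables $\Delta_i$ are then independent and centered, and each lies in an interval of length two. By (T1), with probability at least $1-2e^{-z}$,

$$|\mathbb P_n[\tau^\circ\Delta]|\le\|\tau^\circ\|_n\sqrt{2z/n}.\tag{9}$$

**Proving (b).** Fix $f$, and put $h=f-q^\pi$ and $t=(z+\ell(f))/n$. Then

$$F_n(\pi,\tau,f,q^\pi)=\kappa^2J(\pi)+\mathbb P_n[\tau^\circ\Delta]+\mathbb P_n\big[\tau^\circ(\kappa h\Delta-\kappa^3h^2/4)\big].$$

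The claim is immediate if $\tau^\circ=0$. Otherwise let $\theta$ attain $\Gamma_{\mathbb P_n}(\tau^\circ;t)$. It depends only on the $(s_i,a_i)$. Apply (T1) conditionally, with coefficients $\kappa\tau_i^\circ h(s_i,a_i)$ and $\lambda=\theta/2$. With probability at least $1-e^{-nt}$, the last term above is at most

$$\frac{2t}\theta+\frac{\kappa^2}4\mathbb P_n\big[\tau^\circ h^2(\theta\tau^\circ-\kappa)\big]\le2\,\Gamma_{\mathbb P_n}(\tau^\circ;t).$$

Together with (9), this gives (b).

**Proving (c).** Fix $q$, and put $t=(z+\ell(q))/n$ and $\eta=\eta(\pi,\tau)$. As $\eta<1$, the weight is nonzero in $L_2(\mu)$. Let $\theta$ attain $\Gamma_\mu(\tau;t)$, and set

$$G=\mathbb E_\mu[\tau(\theta\tau-\kappa)_+],\qquad B=4/\theta,\qquad\bar\tau=\min\{\tau,B\}.$$

These quantities are not random. On $\{\tau>B\}$ we have $\theta\tau-\kappa\ge3$, so

$$\mathbb E_\mu(\tau-B)_+\le G/3.\tag{10}$$

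Apply (T2) to $X=\bar\tau Y$ with $\lambda=\theta/30$, noting that $|\lambda X|\le25/30$. With probability at least $1-e^{-nt}$,

$$\mathbb P_n[\bar\tau Y]\ge\mathbb E_\mu[\bar\tau W]-\frac1{30}\mathbb E_\mu\big[\bar\tau(\theta\bar\tau-\kappa)Y^2\big]-\frac{30t}\theta .$$

By Lemma A.2 and (10), the first term on the right is at least $\kappa^2g(s^0,\pi)-8(\eta+G/3)$. Since $Y^2\le40$, the second is at least $-4G/3$. Thus

$$\mathbb P_n[\bar\tau Y]\ge\kappa^2g(s^0,\pi)-8\eta-4G-30t/\theta .$$

At most $\lceil z\rceil\le2z$ entries are trimmed. Statement (a) and (10) therefore give

$$\mathbb P_n|\tau^\circ-\bar\tau|\le\mathbb P_n(\tau^\circ-B)_++\frac{2zB}n\le\frac{8G}3+\frac{8t}\theta .$$

Using $|Y|\le25/4$, we obtain

$$\mathbb P_n[\tau^\circ Y]\ge\kappa^2g(s^0,\pi)-8\eta-80(G+t/\theta).$$

Insert this in (8). Inequality (9) and the bound $\|\tau^\circ\|_n\le\sqrt8\|\tau\|_2$ from (a) give (c).

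**Union bound.** Summing over $f$ and $q$, the failure probability for one pair $(\pi,\tau)$ is at most $(1+2+1+1)e^{-z}$. Summing over pairs gives at most $\delta$. ∎

## B Proof of Theorem 4.1

### B.1 Proof of Lemma B.1

**Lemma B.1.** For $t>0$, $t'\ge0$ and nonzero $\tau\in L_p(\mu)$,

$$\Gamma_\mu(\tau;t+t')\le2\|\tau\|_2\sqrt t+2H^{\alpha-1/2}\{C_p(\tau)t'\}^\alpha .$$

*Proof.* The ratio $\Gamma_\mu(\tau;x)/x$ is nonincreasing in $x$, so $\Gamma_\mu(\tau;\cdot)$ is subadditive. For finite $p$,

$$\tau(\theta\tau-\kappa)_+\le\theta\tau^2(\theta\tau/\kappa)^{p-2}.$$

Taking $\theta=x^{1/p}\kappa^{1-2/p}/\|\tau\|_p$ gives

$$\Gamma_\mu(\tau;x)\le2\kappa^{2/p-1}\|\tau\|_p\,x^\alpha=2H^{\alpha-1/2}\{C_p(\tau)x\}^\alpha .$$

For $p=\infty$, the same bound follows from $\theta=\kappa/\|\tau\|_\infty$. Apply it with exponent $2$ at $x=t$, and with exponent $p$ at $x=t'$ if $t'>0$. ∎

### B.2 Proof of Theorem 4.1

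Work on the event of Theorem 3.1, and write $S=\underline F_n-\sigma_n$.

For $[0,1]$-valued critics, the expression in braces in the definition of $F_n$ is $5/2$-Lipschitz in $f$ and $13/2$-Lipschitz in $q$, in the supremum norm. Whenever $\mathbb P_n\tau^\circ\le16$, it follows that $F_n$ is $105$-Lipschitz in each of them. Put

$$\mathcal E=\sup_{\pi'\in\Pi}\inf_{q\in\mathcal Q}\{b(q)+105\|q-q^{\pi'}\|_{\sup}\}\le160\,\epsilon_{\rm val}.$$

We may assume that the claimed bound is finite and that $\eta=\eta(\pi,\tau)<1$, since regret never exceeds one.

**Bounding every score from above.** For any feasible $(\pi',\tau',f)$, the Lipschitz property and (b) give

$$S(\pi',\tau',f)\le F_n(\pi',\tau',f,q^{\pi'})-\sigma_n(\pi',\tau',f)+\mathcal E\le\kappa^2J(\pi')+\mathcal E.\tag{11}$$

**Bounding the comparator's score from below.** Since $\mathbb E_\mu\tau\le1+\eta<2$, statement (a) shows that $(\pi,\tau)$ is feasible. Put

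$$\rho=\|\tau\|_2\sqrt{z/n},\qquad a=160\,\epsilon_{\rm cov}.$$

Lemma B.1, the Fenchel–Young inequality and $(x+y)^\alpha\le x^\alpha+y^\alpha$ imply, for every $h\in\mathcal Q$,

$$80\,\Gamma_\mu\Big(\tau;\frac{z+\ell(h)}n\Big)\le160\rho+a+b(h).\tag{12}$$

Combine (c) with (12) at $h=q$. The charge $b(q)$ cancels, and critics with infinite charge do not lower the infimum. Hence, for every $f$,

$$\underline F_n(\pi,\tau,f)\ge\kappa^2J(\pi)-164\rho-8\eta-a-105\|f-q^\pi\|_{\sup}.$$

By (a), $\Gamma_{\mathbb P_n}(\tau^\circ;\cdot)\le8\Gamma_\mu(\tau;\cdot)$. Using (12) at $h=f$,

$$\sigma_n(\pi,\tau,f)\le36\rho+\{a+b(f)\}/5 .$$

Subtracting and optimizing over $f$ gives

$$\sup_fS(\pi,\tau,f)\ge\kappa^2J(\pi)-200\rho-8\eta-2a-\mathcal E.\tag{13}$$

**Conclusion.** By (11) and (13), the supremum in (3) is finite, and

$$\kappa^2\{J(\pi)-J(\widehat\pi)\}\le200\rho+8\eta+2a+2\mathcal E+1/n .$$

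Finally, $\|\tau\|_2\ge1-\eta$ and $z\ge1$ give $\rho+\eta\ge1/n$. Multiplying by $H$ proves the theorem. ∎

## C Proof of Theorem 5.1

### C.1 A common construction

Let $u=C^\alpha\ge8$ and $t_1=\{2\gamma(1-\gamma)/u\}^{1/\alpha}\le1$. For $t\in(0,t_1]$ set

$$\varepsilon=4t^{1/p}/u\le\tfrac12,\qquad v=Hut^\alpha/2\le\gamma .$$

The states are $s^0$, a set $\mathcal X$ of size $N$, and an absorbing state $\perp$ with zero reward. The actions are $0$ and $1$. At $s^0$, action $1$ has zero reward and leads to a uniform element of $\mathcal X$ with probability $v/\gamma$. All other transitions lead to $\perp$. Each trajectory has at most one nonzero reward, so values lie in $[0,1]$.

The *reference behavior policy* is uniform at $s^0$, plays $1$ with probability $\varepsilon$ on $\mathcal X$, and plays $0$ at $\perp$. Its visitation satisfies

$$\mu(\mathcal X)=\frac{(1-\gamma)v}2,\qquad\mu(\mathcal X\times\{1\})=t,\qquad\mu(\perp)\ge\frac\gamma2 .$$

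All library policies below play $0$ at $\perp$. Their density ratios are at most $2/\varepsilon$ on $\mathcal X\times\{1\}$ and at most $4$ elsewhere. Under the reference behavior policy, therefore,

$$\|w_\pi\|_p\le4+(2/\varepsilon)t^{1/p}=4+u/2\le u,\qquad\text{so}\quad C_p(w_\pi)\le C.\tag{14}$$

### C.2 Proof of inequality (4)

This is an Assouad argument [25]. Take $t=t_1$, so that $v=\gamma$, and let $N=\lfloor m/2\rfloor\ge m/4$. Use the reference behavior policy and put

$$\zeta=\tfrac1{20}\min\big\{1,\sqrt{N/(nt_1)}\big\}.$$

For $\omega\in\{-1,1\}^{\mathcal X}$, let the reward be $0$ at $(s^0,0)$, $1/2$ at $(x,0)$, and Bernoulli with mean $1/2+\omega_x\zeta$ at $(x,1)$.

Let $\Pi$ consist of the $2^N$ optimal policies and $\Omega$ of their density ratios. Let $\mathcal Q$ consist of their value functions in all $2^N$ environments. Use uniform code lengths. Since $N\log4\le m$, (14) places every environment in $\mathfrak P(C,m,m)$.

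Let $h\in[0,1]$ be the average over $x$ of the probability that $\widehat\pi$ takes the suboptimal action at $x$. The regret is at least $\gamma\zeta h$.

If $\omega$ and $\omega'$ differ only at $x$, their sample laws have KL divergence at most $16\zeta^2nt_1/N\le1/25$. By (T3), their total variation distance is at most $1/5$. The two expected error probabilities at $x$ thus sum to at least $4/5$. Averaging over $x$ and $\omega$, some environment has $\mathbb Eh\ge2/5$, and hence $\Pr(h>1/10)\ge3/10$.

It follows that $R(C,m,m)\ge\gamma\zeta/10$. The bound $1/t_1\ge H^{1/\alpha}C/4$ gives (4). ∎

### C.3 Proof of inequality (5)

Take $t=\min\{t_1,L/(8n)\}$. Let $N$ be the power of two in $(e^{L-1}/2,\,e^{L-1}]$. Identify $\mathcal X$ with a binary cube, and let $\phi_1,\dots,\phi_{N-1}$ be its nonconstant Walsh characters. They take values $\pm1$ and are centered and orthonormal under the uniform distribution.

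**The environments.** All rewards are deterministic, with $r(s^0,0)=3v/4$ and $r(x,0)=0$.

- In environment $0$, $r(x,1)=1$ and the data come from the reference behavior policy.
- In environment $j\ge1$, $r(x,1)=\{1+\phi_j(x)\}/2$. The behavior policy is changed only on $\mathcal X$, where it plays $1$ with probability $\varepsilon\{1+\phi_j(x)\}$.

Thus every observed reward at a pair $(x,1)$ equals one.

**The libraries.** For $i\in\{0,1\}$, let $\pi_i$ play $i$ at $s^0$ and $1$ on $\mathcal X$. Since $s^0$ is never revisited, the two policies have the same action-value function $q_j$ in environment $j$. Let $\mathcal Q=\{q_0,\dots,q_{N-1}\}$, with $\ell(q_0)=1$ and $\ell(q_j)=1+\log(N-1)\le L$ for $j\ge1$.

Let $\Pi=\{\pi_0,\pi_1\}$. Let $\Omega$ contain the ratio of $\pi_1$ in environment $0$ and the ratio of $\pi_0$. The latter is the same in all environments and is at most $2$. Give each policy and weight code length $\log2$.

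In environment $0$ the policy $\pi_1$ is optimal, and the problem lies in $\mathfrak P(C,4,4)$ by (14). In environment $j\ge1$ the policy $\pi_0$ is optimal, and the problem lies in $\mathfrak P(64,L,4)$.

**Indistinguishability.** Let $P_j$ be the law of the sample, and let $\bar P$ be the average of $P_1,\dots,P_{N-1}$. Relative to environment $0$, the likelihood ratio of one transition in environment $j$ is

$$1+\mathbf 1\{s\in\mathcal X\}\,\phi_j(s)\,\xi(a),\qquad\xi(1)=1,\quad\xi(0)=-\frac\varepsilon{1-\varepsilon}.$$

The product of the ratios for $j$ and $k$ has expectation $1+\mathbf 1\{j=k\}\,t/(1-\varepsilon)$ in environment $0$. Using $N-1\ge e^{L-1}/4$ and $L\ge4$,

$$\chi^2(\bar P\,\|\,P_0)\le\frac{(1+2t)^n}{N-1}\le4e^{1-3L/4}<1 .$$

By (T3), $\mathrm{TV}(\bar P,P_0)<1/2$.

**The regret.** Let $y=\widehat\pi(1|s^0)$. The regret is at least $(1-y)v/4$ in environment $0$ and at least $yv/4$ in the others. If both risks in (5) were below $v/8$, then $P_0(y>1/2)\ge3/4$ and $\bar P(y>1/2)\le1/4$. This contradicts the total variation bound. Finally,

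$$v=\min\Big\{\gamma,\ \frac H2\Big(\frac{CL}{8n}\Big)^\alpha\Big\}\ge\frac1{16}\min\{1,H(CL/n)^\alpha\},$$

which proves (5). ∎

## D Proofs of Theorem 5.2 and Corollary 5.1

### D.1 Proof of Theorem 5.2

For (6), apply Theorem 4.1 to $(\pi^*,w_{\pi^*})$. Here $\eta=0$, $\|w_{\pi^*}\|_2^2\le C$ and $z\le m+\log20\le2m$.

For the converse, fix a learner. Let $c_0=1/128$ and define

$$A(C)=n\Big\{\frac{R(C,4,4)}{c_0H}\Big\}^{1/\alpha},\qquad B(L)=n\Big\{\frac{R(64,L,4)}{c_0H}\Big\}^{1/\alpha}.$$

Let $\mathcal I=\{C\ge64:R(C,4,4)<c_0\}$ and $\mathcal J=\{L\ge4:R(64,L,4)<c_0\}$. For $C\in\mathcal I$ and $L\in\mathcal J$, the minimum in (5) must be attained by its second argument. Hence

$$CL\le A(C)+B(L).\tag{15}$$

For $C\ge0$ define

$$\mathbb D(C)=\max\Big\{0,\ \sup_{L\in\mathcal J}\,[CL-B(L)]\Big\},$$

with $\mathbb D\equiv0$ if $\mathcal J$ is empty. This function is convex and nondecreasing, and it vanishes at zero. By (15), $\mathbb D\le A$ on $\mathcal I$. For $L\in\mathcal J$, the definition gives $CL-\mathbb D(C)\le B(L)$ for all $C\ge0$. Therefore $\mathbb D_*\le B$ on $\mathcal J$.

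Now fix $(C,L,m)$. If $R(C,L,m)\ge c_0$, then (7) is immediate. Otherwise monotonicity gives $C\in\mathcal I$ and $L\in\mathcal J$, and

$$H\Big(\frac{\mathbb D(C)+\mathbb D_*(L)}n\Big)^\alpha\le\frac{R(C,4,4)+R(64,L,4)}{c_0}\le\frac{2R(C,L,m)}{c_0}.$$

Combining this with (4) and $R(C,L,m)\ge R(C,m,m)$ proves (7). The last assertion follows from (6), (7) and $\alpha-1/2\le1-1/(2\alpha)$. ∎

### D.2 Proof of Corollary 5.1

Constants here may depend on $\gamma$. Define

$$\Psi(x)=\frac{\min\{1,(x^2/n)^\alpha\}}{\sqrt{x/n}} .$$

This function increases up to $x=\sqrt n$ and decreases afterwards. Also $\Psi(\bar M)=\bar M^{2\alpha-1/2}n^{1/2-\alpha}$.

For the upper bound, take $\mathbb D(C)=C^2/2$ in (6). Since $CL\ge\max\{C,L\}$, the ratio defining the price is at most a constant times $1+\Psi(\max\{C,L\})\le1+\Psi(\bar M)$.

For the lower bound, apply (5) with $C=L=\bar M$. One of $R(\bar M,4,4)$ and $R(64,\bar M,\bar M)$ is at least $c_0(\bar M^2/n)^\alpha$. Both corresponding denominators are at most $8\sqrt{\bar M/n}$, so the price is at least $c_0\Psi(\bar M)/8$. Inequality (4) at $C=64$ and $m=4$ shows that it is also bounded below by a constant. ∎

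## E Proof of Theorem 5.3

We adapt the hidden-subset device of Foster et al. [11].

**The environments.** The states are $s^0$, a set $\mathcal X$ of size $N=4n^2$, two states $s_+$ and $s_-$, and an absorbing state $\perp$. The actions are $0,1,2$. Unspecified rewards are zero and unspecified transitions lead to $\perp$.

At $s^0$, action $0$ pays $3\gamma^2/4$, action $1$ enters $\mathcal X$, and action $2$ enters $\mathcal X$ with probability $1/2$. Transitions from $\mathcal X$ do not depend on the action. Action $1$ pays one at $s_+$.

- In environment $A_Z$, where $Z\subset\mathcal X$ has size $N/2$, action $1$ enters $Z$ uniformly and action $2$ enters $\mathcal X\setminus Z$ uniformly. States in $Z$ lead to $s_+$, and the others lead to $s_-$. Action $1$ pays one at $s_-$.
- In environment $B$, both actions enter $\mathcal X$ uniformly. Each state of $\mathcal X$ leads to $s_+$ or $s_-$ with equal probability. Action $1$ pays zero at $s_-$.

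The behavior policy plays $(0,1,2)$ with probabilities $(1/4,1/4,1/2)$ at $s^0$. It plays $1$ at $s_+$ and $0$ elsewhere. For $i\in\{0,1\}$, let $\pi_i$ play $i$ at $s^0$, $1$ at $s_\pm$, and $0$ elsewhere. Set $\Pi=\{\pi_0,\pi_1\}$.

The policy $\pi_1$ is optimal in $A_Z$, and $\pi_0$ is optimal in $B$. In either case the behavior policy takes the optimal first action with probability $1/4$ and then follows the optimal policy. Hence $d_{\pi^*}\le4\mu$.

**The classes.** In $A_Z$, the optimal action-value function $q_A$ has

$$q_A(s^0,\cdot)=(3\gamma^2/4,\ \gamma^2,\ \gamma^2/2),\qquad q_A(x,\cdot)=\gamma,\qquad q_A(s_\pm,1)=1,$$

and is zero elsewhere. It does not depend on $Z$. Both policies in $\Pi$ are greedy for $q_A$ away from $s^0$, which is never revisited. So $q_A$ is a fixed point of all the relevant Bellman operators, and $\mathcal Q_1=\{q_A\}$ is complete in every $A_Z$.

Let $\mathcal B$ be the Bellman optimality operator of environment $B$, and set

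$$\mathcal Q_2=\{q_A,\ \mathcal Bq_A,\ \mathcal B^2q_A,\ \mathcal B^3q_A\}.$$

The three backups successively correct the values at $s_-$, on $\mathcal X$, and at $s^0$. Thus $\mathcal B^3q_A$ is the fixed point. Both policies in $\Pi$ are greedy away from $s^0$ for all four functions, so $\mathcal Q_2$ is complete in $B$.

**Indistinguishability.** Each transition mentions at most one element of $\mathcal X$. After erasing the identities of these elements, the sample has the same law in every environment. This is because the behavior policy puts equal mass on $Z$ and its complement, and never plays $(s_-,1)$.

Condition on the erased sample. In $B$, the identities are independent and uniform on $\mathcal X$. In $A_Z$, they are independent and each is uniform on $Z$ or its complement. A repetition has probability at most $n^2/N=1/4$ in both cases, and this probability does not depend on $Z$.

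Draw $Z$ uniformly. Given no repetition, the law of the identities is invariant under permutations of $\mathcal X$. It is therefore uniform on distinct tuples, as it is in $B$. The mixture $\bar P_A$ consequently satisfies $\mathrm{TV}(\bar P_A,P_B)\le1/4$.

**The regret.** With $y=\widehat\pi(1|s^0)$, the regret is at least $(1-y)\gamma^2/4$ in $A_Z$ and at least $y\gamma^2/4$ in $B$. Moreover,

$$\bar P_A(y\le1/2)+P_B(y>1/2)\ge3/4 .$$

Some environment thus has regret at least $\gamma^2/8$ with probability at least $3/8$. ∎

## F Additional Related Works

**Model selection.** Farahmand and Szepesvári [8] select among value functions using estimates of their Bellman errors. Su et al. [12] and Liu et al. [13] study selection for evaluating a given policy. Differences of candidate critics serve as test functions in [13], as they do in our tilt. Hanneke et al. [24] establish limits on adaptation in supervised transfer learning.

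**Weighted Bellman errors.** Identity (2) and its use for value intervals appear in [10]. From [1] we take the confidence bound that holds for every weight, the convex penalty with its conjugate, and the bi-level organization. We use none of the theorems of [1]. The positivity in Lemma A.2 is the on-policy stability of temporal-difference learning [14], written through the Dirichlet form as in [15]. Van der Laan and Kallus [16] use occupancy weighting to recover this stability for off-policy evaluation. Second-order remainders are familiar from doubly robust estimation [17]. The offset argument follows the idea of [18], and trimming follows that of [19].

**Trade-off frontiers.** Pareto frontiers are known for online bandits [20] and online model selection [21]. Conjugate functions describe achievable regret in unconstrained online learning [22]. Gabbianelli et al. [23] ask about the frontier of coverage-dependent regret under online off-policy feedback. Our frontier concerns a different pair of quantities, the coverage of a fixed dataset and the complexity of the value function.

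## G Statistical Learning Tools

Let $\lambda,t>0$.

**(T1) Hoeffding's bound.** Let $\xi_i$ be independent and centered, each in an interval of length two, and let $c_i$ be constants. With probability at least $1-e^{-nt}$,

$$\mathbb P_n[c\,\xi]\le t/\lambda+\lambda\|c\|_n^2/2 .$$

Optimizing $\lambda$ gives the bound $\|c\|_n\sqrt{2t}$.

**(T2) A Bernstein-type bound.** Let $X_i$ be i.i.d. with $|\lambda X_i|\le1$. With probability at least $1-e^{-nt}$,

$$\mathbb P_nX\ge\mathbb EX-\lambda\,\mathbb EX^2-t/\lambda .$$

This follows from Markov's inequality and $e^{-x}\le1-x+x^2$ for $|x|\le1$.

**(T3) Divergence inequalities [25].** For probability measures $P$ and $Q$,

$$\mathrm{TV}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)/2},\qquad\mathrm{TV}(P,Q)\le\tfrac12\sqrt{\chi^2(P\|Q)} .$$
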